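\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\title{N-Gram Graph as a Count-Min Sketch:\\ A Simple Proof of Its Representation Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The N-gram graph of Liu, Demirel and Liang represents a graph by multiplying vertex embeddings along short walks and adding the products. Their main theorem states that, for a suitable prior on the vertex embeddings, the count statistics of the walks can be efficiently recovered from this representation. Its proof imports restricted isometry theorems for matrices with dependent columns, together with the theory of $\ell_1$-minimization. This paper proves the theorem from an orthogonality relation and a union bound. When the vertex embeddings are built from random Walsh vectors, the representation is a Count-Min sketch written in another basis, and each count is a minimum of inner products. The proof needs no concentration inequality and no optimization. It also removes one hypothesis and improves the dimension and the failure probability. The two accompanying guarantees on prediction are proved as well.
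\end{abstract}

\section{Introduction}

Molecules and other attributed graphs must be turned into vectors before most learning methods can use them. The N-gram graph of Liu, Demirel and Liang~\cite{ldl} does this without labels. It embeds the vertices in $\mathbb{R}^r$ by a matrix $W$, multiplies the embeddings element-wise along each walk of length $n$, and sums the products to get a vector $f_{(n)}$.

Their main theorem~\cite[Theorem~1]{ldl} compares $f_{(n)}$ with the vector $c_{(n)}$ that counts walks by their attribute values. Suppose there are $S$ attributes with $K$ values in total, and $c_{(n)}$ has $s_n$ nonzero entries. The theorem states that for $r=\Omega(ns_n^3\log K)$, some prior on $W$ makes $f_{(n)}$ a linear image of $c_{(n)}$. It further states that $c_{(n)}$, if it is the sparsest preimage of $f_{(n)}$, is efficiently recoverable with probability $1-O(S\exp(-(r/S)^{1/3}))$.

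The difficulty is that the columns of this linear map are products of the same few random vectors, so they are dependent. The available arguments are of two kinds. The first establishes the Restricted Isometry Property (RIP) and then applies the recovery theorem of Cand\`es~\cite{candes}. The proof in~\cite{ldl} takes RIP from Kasiviswanathan and Rudelson~\cite{kr}, and the earlier analysis for text~\cite{arora} takes it from the theory of bounded orthonormal systems~\cite{rv}. The second is the textbook coherence method~\cite{de,gn}. It is much shorter, but it still needs a concentration inequality, a null space argument and a linear program. Both kinds work to control the error caused by columns that are only nearly orthogonal. Since the theorem lets us choose the prior, one may ask: \emph{can it be chosen so that there is no such error to control?}

It can. Walsh vectors are closed under element-wise products, and any two of them are equal or exactly orthogonal. If the vertex embeddings are random Walsh vectors, one inner product returns the desired count plus the counts that collide with it. Counts are nonnegative, so the smallest of several independent trials is exact as soon as one trial has no collision. This proves the theorem without the hypothesis on the sparsest preimage, for all sufficiently sparse graphs at once, and with exponent $1/2$ in place of $1/3$.

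\paragraph{Related Work.}
The ingredients are known, and Appendix~\ref{s:related} credits them in more detail. Decoding by a minimum is the Count-Min sketch of Cormode and Muthukrishnan~\cite{cm}. Adding hash values by multiplying in the Fourier domain is the idea behind Pagh's compressed matrix multiplication~\cite{pagh}. Raviv~\cite{raviv} and Deng and Raviv~\cite{dr} use codes closed under element-wise products to decode sums of products. The contribution here is to show that these ideas replace all of the compressed sensing in the main theorem of~\cite{ldl}.

\section{Preliminaries}

\paragraph{Attributed Graphs.}
We follow the notation of~\cite{ldl}. Each vertex $i$ of a graph $G$ has attributes $\mathcal{V}_{i,j}\in\{1,\dots,k_j\}$ for $0\le j<S$, and $K=\sum_j k_j\ge2$. The vector $h_i\in\{0,1\}^K$ concatenates their one-hot encodings. A walk of length $n$ has $n$ vertices. We write $\odot$ for the element-wise product and $\log$ for the logarithm to base two.

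\paragraph{Walsh Vectors.}
For $B=2^b$ and $z\in\mathbb{F}_2^b$, let $w_z=((-1)^{z\cdot x})_{x\in\mathbb{F}_2^b}\in\{\pm1\}^B$. Then $w_z\odot w_{z'}=w_{z+z'}$, and the entries of $w_z$ sum to zero unless $z=0$. So these vectors form a group $\mathcal{H}_B$ of order $B$ under $\odot$, and
\begin{equation}\label{eq:orth}
\langle u,v\rangle=B\cdot\mathbf{1}[u=v]\qquad\text{for }u,v\in\mathcal{H}_B.
\end{equation}

\section{N-gram Graph Representation}

\subsection{Vertex Embedding}

A matrix $W\in\mathbb{R}^{r\times K}$ embeds vertex $i$ as $f_i=Wh_i$. For a power of two $B$, we define a prior $\mathcal{P}_B$ on $W$ as follows.

Let $L=\lfloor r/(SB)\rfloor$. Divide the first $SLB$ rows into blocks of size $B$, indexed by an attribute $j$ and a trial $t\in\{1,\dots,L\}$. For each $j$, $t$ and each value $a$ of attribute $j$, draw $u_a^{j,t}$ independently and uniformly from $\mathcal{H}_B$. The column of $W$ for this value holds $u_a^{j,t}$ in block $(j,t)$ for every $t$, and is zero elsewhere.

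Thus block $(j,t)$ of $f_i$ is $u_a^{j,t}$ with $a=\mathcal{V}_{i,j}$. As in~\cite{ldl}, $W$ is block diagonal over the attributes, with independent columns of random signs. The difference is that the signs within a column are correlated.

\subsection{Graph Embedding}

The graph embedding is that of~\cite{ldl}:
\[
f_{(n)}=\sum_{\text{walks }(i_1,\dots,i_n)}f_{i_1}\odot\cdots\odot f_{i_n},
\qquad f_G=[f_{(1)};\dots;f_{(T)}].
\]
We write $f_{(n)}^{j,t}$ for block $(j,t)$ of $f_{(n)}$. For a set $I$ of values of attribute $j$, we put $u_I^{j,t}=\bigodot_{a\in I}u_a^{j,t}$.

\section{Theoretical Analysis}

We work under the simplifying assumption of~\cite{ldl}:
\begin{itemize}
\item The embeddings and the counts include only walks along which no attribute repeats a value.\footnote{The wording in~\cite{ldl} excludes walks on which two vertices have identical attributes. We state the form required by Definition~1 there, which indexes the counts of each attribute by $n$-element sets. Appendix~\ref{s:repeat} proves recovery when repeated values are allowed.}
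\end{itemize}

For intuition, take one attribute, one trial and $n=1$. If value $a$ occurs $c_a$ times, then $f_{(1)}=\sum_a c_au_a$. By~\eqref{eq:orth}, $\langle u_a,f_{(1)}\rangle/B$ is the total count of the values that received the same vector as $a$. So $f_{(1)}$ is a hash table with $B$ buckets. A product of Walsh vectors is again a Walsh vector, and hence the same is true of $f_{(n)}$. We state the results here and prove them in Appendix~\ref{s:proofs}.

\paragraph{Representation Power.}

\begin{definition}[\cite{ldl}]
For an $n$-element set $I$ of values of attribute $j$, let $c_I^{(j)}$ be the number of walks of length $n$ on which attribute $j$ takes exactly the values in $I$. These numbers form the vector $c_{(n)}^{(j)}$. Concatenating over $j$ gives $c_{(n)}$, and concatenating over $n\le T$ gives $c_{[T]}$. The number of nonzero entries of $c_{(n)}$ is $s_n$.
\end{definition}

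\begin{thm}\label{thm:rep}
Let $n,s$ be positive integers and $r\ge64\,nSs^2\log K$. Draw $W$ from $\mathcal{P}_B$, where $B$ is the power of two in $[3s,6s)$. Then $f_{(n)}=T_{(n)}c_{(n)}$ for a linear map $T_{(n)}$ determined by $W$. With probability at least $1-\exp(1-\sqrt{r/S})$, every graph with $s_n\le s$ satisfies
\begin{equation}\label{eq:decode}
c_I^{(j)}=\min_{1\le t\le L}\ \frac1B\big\langle u_I^{j,t},\,f_{(n)}^{j,t}\big\rangle
\qquad\text{for all $j$ and all $n$-element sets $I$.}
\end{equation}
\end{thm}

This contains~\cite[Theorem~1]{ldl}. Apart from the trivial case $c_{(n)}=0$, each attribute contributes a nonzero count, so $S\le s_n$. Taking $s=s_n$, the condition $r\ge64\,ns_n^3\log K$ is therefore sufficient. The failure probability is at most $e\cdot\exp(-(r/S)^{1/3})$. Recovery is efficient, since~\eqref{eq:decode} takes $O(nr/S)$ operations per count.

\paragraph{Prediction Power.}
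Let $\mathcal{D}$ be a distribution on labeled nonempty graphs, and let $\ell_\mathcal{D}$ denote risk under $\mathcal{D}$. Let $s_{\max}$ bound $s_1,\dots,s_T$ for all graphs from $\mathcal{D}$.

\begin{thm}\label{thm:pre}
Let $r\ge64\,s_{\max}^3\log K$, and draw $W$ as in Theorem~\ref{thm:rep} with $s=s_{\max}$. With probability at least $1-T\exp(1-\sqrt{r/S})$, every predictor $g_c$ on $c_{[T]}$ has a counterpart $g_f$ on $f_G$ with $\ell_\mathcal{D}(g_f)=\ell_\mathcal{D}(g_c)$.
\end{thm}

For linear classifiers the scale matters. Divide $f_G$ by $\sqrt{LB}$, so that the columns of each $T_{(n)}$ become unit vectors. Then scale $f_G$ and $c_{[T]}$ by a common constant so that, as assumed in~\cite{ldl}, $\|f_G\|_2\le1$ for all graphs from $\mathcal{D}$. Let $\ell(z,y)=\ln(1+e^{-yz})$ for $y=\pm1$, and let $\theta^*$ minimize the risk among linear classifiers on $c_{[T]}$. Given $M$ independent samples $(G_i,y_i)$ from $\mathcal{D}$, let $\hat\theta$ minimize
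\[
\Phi(v)=\frac1M\sum_{i=1}^M\ell(\langle v,f_{G_i}\rangle,y_i)+\lambda\|v\|_2 .
\]

\begin{thm}\label{thm:lin}
Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $r\ge64\,\epsilon^{-2}s_{\max}^3\log K$. There are a prior on $W$ and a choice of $\lambda$ such that, with probability at least $1-\delta$,
\[
\ell_\mathcal{D}(\hat\theta)\le\ell_\mathcal{D}(\theta^*)+O\Big(\|\theta^*\|_2\sqrt{\epsilon+\tfrac1M\log\tfrac1\delta}\Big).
\]
\end{thm}

These give Theorems~2 and~3 of~\cite{ldl}. The prior in Theorem~\ref{thm:lin} is $\mathcal{P}_B$ with a larger $B$, conditioned on an explicit event of probability above $1/2$.

\section{Conclusion}

With Walsh vectors as vertex embeddings, the N-gram graph is a family of hash tables for the walk counts. Its representation power then follows from the fact that two distinct sets collide with probability $1/B$. The argument uses the freedom to choose the prior. For the prior with independent entries used in~\cite{ldl}, Appendix~\ref{s:iid} records the coherence proof. Neither argument gives a guarantee for learned vertex embeddings.

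\appendix

\section{Related Work}\label{s:related}

Arora et al.~\cite{arora} viewed sums of element-wise products as compressed measurements of n-gram counts. Liu et al.~\cite{ldl} carried this view to graphs, and Demirel et al.~\cite{aware} extended it to weighted walks. Kasiviswanathan and Rudelson~\cite{kr} allow an additional linear transformation of the embeddings. They point out that without one, earlier RIP results already give a much better dependence on the sparsity. So the main gain here is in the proof, and the better dimension is a by-product.

Hashing a set by the exclusive-or of random labels is a standard universal hash family~\cite{cw}. Each block $f_{(n)}^{j,t}$ is, in the Fourier domain, an unsigned relative of the sketches in~\cite{pagh,pp}, whose Walsh--Hadamard form appears in~\cite{ak}. Sparse Walsh--Hadamard transforms hash frequencies in the same way~\cite{shv,azkk}. They handle signed coefficients and aim at fast running times, with more involved decoders. Nonnegativity lets us use the minimum of~\cite{cm} instead. Our union bound is the usual random construction of superimposed codes, a notion due to~\cite{ks}.

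The same sums of products are studied in hyperdimensional computing, through incoherence~\cite{tdr}, sketching~\cite{cuy} and linear codes~\cite{raviv}. The construction closest to our prior is that of Deng and Raviv~\cite{dr}, who concatenate Reed--Solomon and Hadamard codes and decode algebraically from histograms. In those terms, $\mathcal{P}_B$ concatenates a random code with the Hadamard code.

\section{Complete Proofs for Theoretical Analysis}\label{s:proofs}

\subsection{Representation Power}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Fix an attribute $j$ and drop it from the superscripts. A walk with value set $J$ contributes $u_J^t$ to block $(j,t)$, so
\[
f_{(n)}^t=\sum_J c_J\,u_J^t .
\]
This is the linear map $T_{(n)}$. By~\eqref{eq:orth},
\begin{equation}\label{eq:bucket}
\frac1B\langle u_I^t,f_{(n)}^t\rangle=c_I+\sum_{J\ne I:\ u_J^t=u_I^t}c_J .
\end{equation}
The counts are nonnegative and at most $s$ of them are nonzero. So if~\eqref{eq:decode} fails at $I$ for some graph, there are $n$-element sets $J_1,\dots,J_s\ne I$, not necessarily distinct, such that
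\begin{equation}\label{eq:bad}
u_I^t\in\{u_{J_1}^t,\dots,u_{J_s}^t\}\qquad\text{for every }t=1,\dots,L.
\end{equation}

For $J\ne I$, pick $a\in J\setminus I$ and condition on all the random vectors except $u_a^t$. Then $u_I^t$ is fixed and $u_J^t$ is uniform in the group $\mathcal{H}_B$, so they coincide with probability $1/B$. The trials are independent, so~\eqref{eq:bad} has probability at most $(s/B)^L\le e^{-L}$. There are at most $\sum_jk_j^{n(s+1)}\le K^{2ns}$ choices of $(j,I,J_1,\dots,J_s)$. Hence the failure probability is at most $K^{2ns}e^{-L}$.

Finally, with $d=r/S\ge64\,ns^2\log K$,
\[
L-2ns\ln K\ \ge\ \frac{d}{6s}-1-\frac{d}{32s}\ \ge\ \frac{d}{8s}-1\ \ge\ \sqrt d-1. \qedhere
\]
\end{proof}

The same proof gives two further facts. For a single graph, only one tuple per pair $(j,I)$ matters. The failure probability is then at most $K^ne^{-L}$, so $r=O(Ss(n\log K+\log\frac1\delta))$ suffices to make it at most $\delta$. For a graph that is not sparse, suppose no tuple satisfies~\eqref{eq:bad}. Then by~\eqref{eq:bucket}, the minimum in~\eqref{eq:decode} overestimates each count by at most the total mass outside the $s$ largest entries of $c_{(n)}^{(j)}$.

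\subsection{Prediction Power}

Write $s=s_{\max}$. A walk of length $n$ shows $n$ distinct values of each attribute, so its presence forces $nS\le s_1\le s$. Thus $s\ge S$, and for graphs from $\mathcal{D}$ we have $c_{(n)}=0$ whenever $n>s/S$.

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
For each $n\le\min(T,s/S)$ we have $r\ge64\,nSs^2\log K$, so Theorem~\ref{thm:rep} applies. By a union bound over $n$, with the stated probability~\eqref{eq:decode} computes $c_{[T]}$ from $f_G$ for every graph from $\mathcal{D}$. Let $g_f$ be this decoder followed by $g_c$.
\end{proof}

Theorem~\ref{thm:lin} uses one standard generalization bound. Suppose the features have norm at most one, fix $\rho>0$, and put $\gamma=(2+\sqrt{2\ln(4/\delta)})/\sqrt M$. Then with probability at least $1-\delta$, the empirical and true logistic risks differ by at most $\rho\gamma$ for all weight vectors of norm at most $\rho$. This is~\cite[Theorem~26.12]{ssbd} applied to $\pm(\ell-\ln2)$. The comparison step below follows the compressed learning argument of~\cite{cjs,arora}.

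\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{The prior.} Let $\mu=\epsilon/s$, and let $B$ be the power of two in $[8/\mu,16/\mu)$. Then
\[
\mu L\ge\frac{r\mu^2}{16S}-1\ge\frac{4s}{S}\log K-1 .
\]
Let $E$ be the event that, for every attribute, any two distinct value sets of the same size $n\le s/S$ collide in at most $\mu L$ trials. With $q=\lceil\mu L\rceil$, a given pair violates this with probability at most
\[
\binom Lq B^{-q}\le\Big(\frac{eL}{qB}\Big)^q\le(e/8)^q\le e^{-\mu L}.
\]
There are at most $K^{2s/S}$ pairs, so $\Pr[E]\ge1-1/e$. We use $\mathcal{P}_B$ conditioned on $E$.

Write $f_G=Ac$ with $c=c_{[T]}$. The matrix $A^\top A$ is block diagonal over $(n,j)$, and its $(I,J)$ entry is the fraction of trials in which $I$ and $J$ collide. Each block of $c$ has at most $s$ nonzero entries. So for count vectors $c,\tilde c$ from $\mathcal{D}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:ip}
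0\le\langle Ac,A\tilde c\rangle-\langle c,\tilde c\rangle
\le\mu\sum_{n,j}\|c_{(n)}^{(j)}\|_1\|\tilde c_{(n)}^{(j)}\|_1
\le\epsilon\|c\|_2\|\tilde c\|_2\le\epsilon .
\end{equation}
The last step uses $\|c\|_2\le\|Ac\|_2\le1$, which follows from the first.

\emph{A good classifier on the embeddings.} Let $R(\theta)=\mathbb{E}\,\ell(\langle\theta,c\rangle,y)$, $R^*=R(\theta^*)$ and $\beta=\|\theta^*\|_2$. A weight vector $v$ on the embeddings has risk $\ell_\mathcal{D}(v)=R(A^\top v)\ge R^*$. If $\beta=0$, any $\lambda>1$ gives $\hat\theta=0$ and we are done.

Otherwise let $\alpha=\sqrt\epsilon/\beta$, and let $\theta_0$ minimize $R(\theta)+\frac\alpha2\|\theta\|_2^2$. Comparison with $\theta^*$ gives $\|\theta_0\|_2\le\beta$ and $R(\theta_0)\le R^*+\beta\sqrt\epsilon/2$. The gradient vanishes at $\theta_0$, so $\theta_0=\mathbb{E}[\xi c]/\alpha$, where $\xi=-\ell'(\langle\theta_0,c\rangle,y)\in[-1,1]$. Put $v_0=A\theta_0$. Averaging~\eqref{eq:ip} gives, for every $c$ from $\mathcal{D}$,
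\[
|\langle v_0,Ac\rangle-\langle\theta_0,c\rangle|\le\epsilon/\alpha=\beta\sqrt\epsilon,
\qquad
\|v_0\|_2^2\le\|\theta_0\|_2^2+\epsilon/\alpha^2\le2\beta^2 .
\]
The loss is $1$-Lipschitz, so $\ell_\mathcal{D}(v_0)\le R^*+2\beta\sqrt\epsilon$. Also $\|v_0\|_2\le2\beta$.

\emph{Learning it.} Apply the generalization bound with $\rho=4\beta$, and take $\lambda=\sqrt\epsilon+5\gamma$. For every $v$ with $\|v\|_2=4\beta$,
\[
\Phi(v_0)\le R^*+2\beta(\sqrt\epsilon+2\gamma+\lambda)<R^*+4\beta(\lambda-\gamma)\le\Phi(v).
\]
Since $\Phi$ is convex, $\|\hat\theta\|_2<4\beta$. Therefore
\[
\ell_\mathcal{D}(\hat\theta)\le\Phi(\hat\theta)+4\beta\gamma\le\Phi(v_0)+4\beta\gamma\le R^*+\beta(4\sqrt\epsilon+18\gamma). \qedhere
\]
\end{proof}

\section{Variants of the Setting}

The proofs above do not depend on this appendix. It applies classical arguments to two nearby settings.

\subsection{Independent Entries}\label{s:iid}

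The prior in~\cite{ldl} gives attribute $j$ a block of $r_j$ rows. Up to scaling, its entries are independent, with mean zero, variance one and absolute value at most $\tau$. Here the coherence method~\cite{de,gn} applies.

Let $c=c_{(n)}^{(j)}$ have $\sigma\ge1$ nonzero entries. Let $A$ be the matrix of $n$-fold products of distinct columns of this block, divided by $\sqrt{r_j}$. The $(I,J)$ entry of $A^\top A$ is an average of $r_j$ independent variables bounded by $\tau^{2n}$, with mean $\mathbf{1}[I=J]$. By Hoeffding's inequality, all entries lie within $1/(3\sigma)$ of their means, except with probability
\[
2k_j^{2n}\exp\big(-r_j/(18\sigma^2\tau^{4n})\big).
\]
On the good event, $Ah=0$ implies $\|h\|_\infty=\|A^\top Ah-h\|_\infty\le\|h\|_1/(3\sigma)$, and so
\[
\|c+h\|_1\ge\|c\|_1+\|h\|_1-2\sigma\|h\|_\infty\ge\|c\|_1+\|h\|_1/3 .
\]
Thus $\ell_1$-minimization recovers $c$. For random signs, allocate rows as in~\cite{ldl}, so that $r_j\ge\max\{Cn\sigma^3\log K,\ r/(4S)\}$ for a large absolute constant $C$. The failure probability is then at most $2\exp(-(r/S)^{1/3})$ per attribute.

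\subsection{Walks with Repeated Values}\label{s:repeat}

If values may repeat along a walk, the counts must be indexed by multisets. Sign vectors cannot distinguish $\{a,a\}$ from $\{b,b\}$, but the prime substitution of Ben-Or and Tiwari~\cite{bt} can.

Let $\pi_a$ be the $a$-th prime and $s\ge s_n$. Give each attribute $2s+1$ rows, and embed its value $a$ as $(1,\pi_a,\dots,\pi_a^{2s})$. The numbers $x_I=\prod_{a\in I}\pi_a$ are distinct for distinct multisets $I$. The attribute's block of $f_{(n)}$ lists the moments $\sum_Ic_Ix_I^q$ for $0\le q\le2s$.

We use the standard uniqueness argument for nonnegative moments (see~\cite{dt}). If $\tilde c\ge0$ has the same moments, then $\sum_I\tilde c_IP(x_I)=\sum_Ic_IP(x_I)$ for every polynomial $P$ of degree at most $2s$. Taking $P(x)=\prod_{I:c_I>0}(x-x_I)^2$ shows that $\tilde c$ vanishes outside the support of $c$. Taking the Lagrange polynomials on that support gives $\tilde c=c$.

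So a linear program recovers $c_{(n)}$ with certainty once $r\ge S(2s+1)$, and for $s=s_n$ this threshold is at most $3s_n^2$. The recovery theorem of~\cite{ldl} therefore holds whichever walks are excluded. The price is that the linear map has entries of $O(ns\log K)$ bits, and this construction does not give~\eqref{eq:ip}.

\end{document}
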